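# Which Differential Functional Graphs Can Be Estimated Directly?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a sparse difference between two Gaussian functional graphical models whose individual graphs may be dense. When the difference is measured by precision matrices, direct estimators need only order $\log p$ observations of the $p$ curves. Differential graphs are also defined through partial correlations and conditional cross-covariance functions. We determine which definitions admit direct estimation, for every regular measure of conditional dependence between curves of a fixed finite dimension, scalars included. Exactly three behaviors occur: the minimax sample size is of order $\log p$, of order $\sqrt p$ up to a logarithmic factor, or $p^{1-o(1)}$. An algebraic criterion decides among them. We characterize the first class by a differential equation and give one polynomial-time estimator for all of it, which covers differences of scalar partial correlations. The conditional cross-covariance lies in the third class. Deciding whether one prespecified edge has changed is then nearly as costly as estimating both models in full.

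## 1 Introduction

A Gaussian graphical model joins two nodes when they are dependent given all the others. The strength of this dependence can be reported as an entry of the precision matrix, a partial correlation, or a conditional covariance. These quantities vanish together, so in a single population they define the same graph.

With two populations, the choice matters. The *differential graph* joins two nodes when their conditional dependence differs between the populations, and different measures give different differential graphs. Shojaie [1] reviews the notions in use. The main appeal of the subject is that a sparse differential graph can be estimated *directly*, from $O(\log p)$ observations, even if neither individual graph is sparse [2, 3]. To our knowledge, existing guarantees of this kind for undirected Gaussian models all concern the difference of precision matrices. This includes the multi-attribute results of [4] and the minimax bounds of [5].

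Functional data bring the question into focus. Zhao, Wang and Kolar [6] define the differential graph through the conditional cross-covariance functions of [7]. Their estimator, FuDGE, targets the precision matrices of the principal component scores, and their Assumption 3.2 postulates that the two differences have asymptotically equal block norms. The journal version [8] drops this assumption by adopting a precision-based definition. It remained open whether the original graph can be estimated directly, and more generally which graphs can.

We prove a trichotomy. For every regular measure of conditional dependence (Definition 2.1), the exponent of $p$ in the minimax sample size is $0$, $1/2$ or $1$, and we characterize each case. Three consequences are the following.

- The graph of [6] has exponent $1$, even with at most one edge, at a known location.
- Scalar partial correlation has exponent $0$. Its basis-free matrix version has exponent $1/2$ for two-dimensional curves and exponent $1$ in higher dimensions. A time-ordered version has exponent $0$ in every dimension.
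- The only basis-free measures with exponent $0$ give the same graph as the precision matrix, rescaled by a one-parameter family of scalar factors. In this sense, the change of definition in [8] was forced.

The closest earlier work concerns the residual variance of one dense regression. Its estimation needs about $\sqrt p$ observations when the design covariance is known [9, 10], and $p^{1-o(1)}$ when it is not [10, 11]. Our Lemma C.2 is a two-sample, matrix-valued version of the moment-matching constructions of Verzelen and Gassiat [10] and Kong and Valiant [11]. Our $\sqrt{p\log p}$ estimator uses second-moment statistics in the manner of Dicker [9]. These results do not by themselves make a differential graph hard to learn, because the unlearnable parts of the two populations may cancel. Our contribution is to determine exactly when they do. Also related are the tests for partial correlation differences in [12], which assume that each graph is sparse, and the lower bounds for changes of support in [13].

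Section 2 defines the three types of measure and gives the estimators. Section 3 states the main results, Section 4 applies them, and Section 5 discusses their scope. Proofs are in the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|\cdot|$ for the Euclidean norm. The cone of positive definite $M\times M$ matrices is $\mathbb S_+$. Subscripts on $pM\times pM$ matrices refer to nodes, so that $\Theta_{jl}$ is an $M\times M$ block. The superscript $g$ ranges over $\{X,Y\}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the measure $\phi$, the dimension $M$, and the eigenvalue bound $K$ introduced below.

## 2 Methodology

### 2.1 Functional differential graphical models

We observe independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ from two centered Gaussian processes with components indexed by $V=\{1,\dots,p\}$, where $p\ge3$. Each component curve lies in the span of known orthonormal functions $e_1,\dots,e_M$. This is the finite-dimensional setting of [7], and $M=1$ gives ordinary vector data. We identify curves with their scores, so population $g$ is $N(0,\Sigma^g)$ on $\mathbb R^{pM}$, with precision matrix $\Theta^g$.

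Let $\mathcal D$ be the set of positive definite matrices $\begin{pmatrix}a&w\\ w^T&b\end{pmatrix}$ with $M\times M$ blocks, written as triples $(a,b,w)$. Given all other curves, the pair $(j,l)$ has precision matrix $(\Theta^g_{jj},\Theta^g_{ll},\Theta^g_{jl})\in\mathcal D$. We allow essentially any smooth description of the dependence in this conditional law.

**Definition 2.1.** A *regular measure* is a $C^2$ map $\phi:\mathcal D\to\mathbb R^{M\times M}$ such that

1. $\phi(b,a,w^T)=\phi(a,b,w)^T$ and $\phi(a,b,0)=0$;
2. for all $a,b$, the map $w\mapsto\phi(a,b,w)$ is a diffeomorphism onto an open set that is star-shaped about $0$.

The precision block is $\phi=w$. The conditional cross-covariance is $\phi=-a^{-1}w(b-w^Ta^{-1}w)^{-1}$. Section 4 gives more examples.

Put $\phi^g_{jl}=\phi(\Theta^g_{jj},\Theta^g_{ll},\Theta^g_{jl})$. The differential graph has edge set
$$E_\phi=\{(j,l):\ j<l,\ \phi^X_{jl}\ne\phi^Y_{jl}\}.$$
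A node $j$ is *affected* if it lies on an edge of $E_\phi$ or if its conditional variance changes, that is, $\Theta^X_{jj}\neq\Theta^Y_{jj}$. Let $T$ be the set of affected nodes.

### 2.2 Nodewise measures and marginalization

We call $\phi$ *nodewise* if there is a $C^1$ map $H$ from $\mathbb S_+$ to the invertible matrices, with $H(I)=I$, such that for all triples in $\mathcal D$,
$$\phi(a,b,w)=\phi(a',b',w')\iff H(a)^{-1}wH(b)^{-T}=H(a')^{-1}w'H(b')^{-T}.\tag{2.1}$$
The map $H$ is unique, because $\phi(a,I,H(a)w)=\phi(I,I,w)$ for small $w$. Write $G(a',a)=H(a')H(a)^{-1}$ and define
$$A_j=G(\Theta^X_{jj},\Theta^Y_{jj}),\qquad A=\operatorname{diag}(A_1,\dots,A_p),\qquad D=\Theta^X-A\Theta^YA^T.$$
By (2.1), $E_\phi$ is the off-diagonal support of $D$. Moreover, $A_j=I$ for $j\notin T$, and $D$ vanishes outside $T\times T$. The plain difference $\Theta^X-\Theta^Y$ may have dense rows.

For $S\subseteq V$, let $U^g_S=(\Sigma^g_{SS})^{-1}$ be the marginal precision matrix, padded with zeros when convenient. Suppose that $S\supseteq T$. Then the two precision matrices share the block $\Theta_{S^cS^c}$, and $\Theta^X_{SS^c}=A_{SS}\Theta^Y_{SS^c}$. With $Q=\Theta^Y_{SS^c}\Theta_{S^cS^c}^{-1}\Theta^Y_{S^cS}$, the Schur complement formula gives
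$$\Theta^Y_{SS}=U^Y_S+Q,\qquad \Theta^X_{SS}=U^X_S+A_{SS}QA_{SS}^T,\qquad D=U^X_S-AU^Y_SA^T.\tag{2.2}$$
The dense part $Q$ cancels from $D$. What remains is to identify $A$ without knowing $Q$.

**Definition 2.2.** A *lift* of $(u',u)\in\mathbb S_+^2$ is a pair $(q,A)$ of $M\times M$ matrices with $q\succeq0$ and
$$A=G(u'+AqA^T,\ u+q).$$
A regular measure is of

- **type I** if it is nodewise and any two lifts $(q,A)$, $(\tilde q,\tilde A)$ of the same pair have $A=\tilde A$;
- **type II** if it is nodewise and not of type I, but any two lifts of the same pair with $(A-\tilde A)(q+\tilde q)=0$ have $A=\tilde A$;
- **type III** otherwise.

By (2.2), $(Q_{jj},A_j)$ is a lift of $((U^X_S)_{jj},(U^Y_S)_{jj})$ whenever $j\in S$ and $S\supseteq T$.

### 2.3 Functional differential graph estimation

Let $\phi$ be of type I. For any $S$, let $A(S)$ be block diagonal, with blocks $G((U^X_S)_{jj},(U^Y_S)_{jj})$ for $j\in S$ and $I$ elsewhere. Put
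$$D(S)=U^X_S-A(S)U^Y_SA(S)^T.$$
Since $(0,G(u',u))$ is always a lift of $(u',u)$, we have
$$A(S)=A\quad\text{and}\quad D(S)=D\qquad\text{for all }S\supseteq T.\tag{2.3}$$
Hats denote the same quantities computed from the sample covariances $\hat\Sigma^g$. Given a bound $s$ on $|T|$ and a threshold $\zeta$, we use a comparison rule in the style of Lepski's method:
$$\hat S\in\operatorname*{arg\,min}_{|S|\le s}\ \max_{|S'|\le s}\|\hat D(S\cup S')-\hat D(S)\|,\qquad \hat E=\{(j,l):j<l,\ \|\hat D(\hat S)_{jl}\|>\zeta\}.\tag{2.4}$$
For type II we use the same rule, with a different estimate of $A$ described in Appendix B.1.

### 2.4 A greedy algorithm

The search in (2.4) is exponential in $s$. Algorithm 1 avoids it. For $S\subseteq S'$, let
$$\rho(S,S')=\|U^X_{S'}-A(S)U^Y_{S'}A(S)^T-D(S)\|.$$
This measures how badly the fit on $S$ describes the larger set $S'$.

> **Algorithm 1.** Input: $\hat\Sigma^X$, $\hat\Sigma^Y$, $H$, a tolerance $\eta$ and a threshold $\zeta$.
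> 1. Set $S=\emptyset$.
> 2. While some $J\subseteq V\setminus S$ with $1\le|J|\le2$ has $\hat\rho(S,S\cup J)>\eta$, replace $S$ by $S\cup J$.
> 3. Return $\{(j,l):j<l,\ \|\hat D(S)_{jl}\|>\zeta\}$.

## 3 Theoretical properties

Fix $K\ge2$, $s\ge2$ and $0<\tau\le1$.

**Assumption 3.1.** The eigenvalues of $\Theta^X$ and $\Theta^Y$ lie in $[1/K,K]$.

**Assumption 3.2.** At most $s$ nodes are affected.

**Assumption 3.3.** Every $(j,l)\in E_\phi$ satisfies $\|\phi^X_{jl}-\phi^Y_{jl}\|_F\ge\tau$.

Neither individual graph is restricted. Let $n^*(p;s,\tau,K)$ be the least $n$ for which some estimator has $P(\hat E=E_\phi)\ge3/4$ for every pair of populations satisfying these assumptions.

**Theorem 3.1 (Trichotomy).** *Let $M\ge1$ and let $\phi$ be a regular measure.*

1. *If $\phi$ is of type I, then for all $s$ and $K$,*
$$c\,\tau^{-2}\log p\ \le\ n^*(p;s,\tau,K)\ \le\ C\,s\,\tau^{-2}\log p,$$
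*where the lower bound requires $\tau\le c$.*
2. *If $\phi$ is of type II, then $n^*=O(\sqrt{p\log p})$ for all fixed $s,\tau,K$. For some $\tau$ and $K$,*
$$\liminf_{p\to\infty}\ n^*(p;2,\tau,K)/\sqrt p>0.$$
3. *If $\phi$ is of type III, then $n^*\le C\tau^{-2}p$. There is $\tau>0$ such that, for every $\epsilon\in(0,1)$ and some $K=K(\epsilon)$,*
$$n^*(p;2,\tau,K)\ge p^{1-\epsilon}\quad\text{for all large }p.$$
*If $\phi$ is not nodewise, one may instead fix $K$ and let $\tau$ depend on $\epsilon$.*

*In particular, the exponent $\sup_{s,\tau,K}\limsup_{p}\log n^*/\log p$ equals $0$, $1/2$ or $1$ according to the type.*

The lower bounds in parts 2 and 3 hold even when $E_\phi$ is known to be either empty or $\{(1,2)\}$. The upper bound in part 3 is attained by inverting the two sample covariances separately. For type III, therefore, sparsity of the difference does not improve the exponent. For type I, a logarithmic sample size is attainable efficiently.

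**Theorem 3.2.** *Let $\phi$ be of type I and let Assumptions 3.1–3.3 hold. Take $\eta=c\tau/s$ with $c$ small enough, and $\zeta=c_0\tau/2$ with $c_0$ as in Lemma C.1. If*
$$n\ge Cs^5\tau^{-4}\log^2(2s/\tau)\log p,$$
*then with probability at least $1-p^{-2}$, Algorithm 1 stops within $Cs^3\tau^{-2}\log^2(2s/\tau)$ iterations and returns $E_\phi$.*

We next describe the measures of type I. Call $\phi$ *basis-free* if $\phi(OaO^T,ObO^T,OwO^T)=O\phi(a,b,w)O^T$ for every orthogonal $O$. This says that $\phi$ depends on the curves and not on the choice of $e_1,\dots,e_M$. It is automatic when $M=1$.

**Theorem 3.3.** *For a nodewise measure, the following are equivalent.*

*(a) The measure is of type I.*

*(b) The linear map $\Lambda_a(x)=H(a)^{-1}\,dH_a[H(a)xH(a)^T]$ on symmetric matrices $x$ does not depend on $a$.*

*(c) If $A=G(a',a)$, then $G(a'+AqA^T,a+q)=A$ for every symmetric $q$ that keeps both arguments in $\mathbb S_+$.*

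*A basis-free regular measure is of type I if and only if it is nodewise with*
$$H(a)=\{1-\theta+\theta\operatorname{tr}(a)/M\}^{1/2}\,I\qquad\text{for some }\theta\in[0,1].\tag{3.1}$$

For $M=1$, the family (3.1) runs from the precision entry ($\theta=0$) to the partial correlation ($\theta=1$). For curves, it permits only one scalar normalization per node.

## 4 Examples

### 4.1 Common measures

Regress each of two curves on all the remaining $p-1$ curves. The two residuals have covariances $a^{-1}$ and $b^{-1}$, and cross-covariance $a^{-1}wb^{-1}$. Their correlation operator is $a^{-1/2}wb^{-1/2}$, which for $M=1$ is the partial correlation up to sign.

The residuals can also be whitened sequentially. Let $R(a)$ be the upper triangular matrix with positive diagonal such that $a=R(a)R(a)^T$. If the basis is ordered in time, then $R(a)^{-1}wR(b)^{-T}$ is the cross-correlation of the innovations of the two residual curves.

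**Corollary 4.1.** *The following measures are regular and have the stated types.*

| Measure | $\phi(a,b,w)$ | $M=1$ | $M=2$ | $M\ge3$ |
|---|---|---|---|---|
| Precision block | $w$ | I | I | I |
| Innovation correlation | $R(a)^{-1}wR(b)^{-T}$ | I | I | I |
| Residual (partial) correlation | $a^{-1/2}wb^{-1/2}$ | I | II | III |
| Residual cross-covariance | $a^{-1}wb^{-1}$ | II | III | III |
| Conditional cross-covariance | $-a^{-1}w(b-w^Ta^{-1}w)^{-1}$ | III | III | III |

*The conditional cross-covariance is not nodewise.*

The last row does not contradict the consistency theorem of [6], which is conditional on Assumption 3.2 of that paper. It shows that this assumption is much more than a bound on truncation error. Our curves are not truncated, and yet no method recovers the graph from $O(\log p)$ observations.

### 4.2 Measures that ignore sign

Some summaries of dependence are not injective in $w$, and so are not regular. Examples are the conditional mutual information, the partial canonical correlations, and the indicator $1\{w\neq0\}$. For the indicator, $E_\phi$ is the symmetric difference of the two graphs. We define $n^*$ for such measures exactly as before.

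**Proposition 4.2.** *Let $\phi:\mathcal D\to\mathbb R^d$ satisfy $\phi(a,b,-w)=\phi(a,b,w)$ and vanish exactly when $w=0$. There is $\tau>0$ such that, for every $\epsilon\in(0,1)$ and some $K$, we have $n^*(p;2,\tau,K)\ge p^{1-\epsilon}$ for all large $p$.*

### 4.3 Infinite-dimensional curves

One infinite-dimensional curve can play the role of arbitrarily many nodes. This gives a two-sample counterpart of the hardness of functional conditional independence testing [14].

**Proposition 4.3.** *Fix $\beta>1$ and define the differential graph by conditional cross-covariance functions. Consider pairs of three-component Gaussian processes such that*

- *the $k$th eigenvalue of every component lies in $[k^{-\beta}/K,\ Kk^{-\beta}]$;*
- *the differential graph is empty, or is $\{(1,2)\}$ with a difference of Hilbert–Schmidt norm at least $\tau$.*

*For suitable $\tau$ and $K$, no estimator recovers the graph with probability $3/4$ over this class, at any sample size.*

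## 5 Discussion

Whether a differential graph can be estimated directly is an algebraic property of its definition. For type I, the contribution of the dense remainder of the network cancels after marginalization. For type II it does not cancel, but its effect on the graph can be found from second-order statistics. For type III, no polynomial saving over $p$ holds uniformly in the signal strength and conditioning. In practice, an analyst who wants a scale-free comparison of curves can use the innovation correlation, or (3.1) with $\theta=1$.

The classification concerns growth in $p$ with $M$ fixed, and it counts changed conditional variances toward sparsity. We have not determined the optimal dependence on $s$ and $M$, and the bounds for type II differ by a factor $\sqrt{\log p}$. In part 3 of Theorem 3.1, either $K$ or $\tau$ depends on $\epsilon$. This should be expected, since the analogous one-sample problem has polynomially sublinear sample complexity at fixed accuracy and conditioning [11].

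## Appendix A. Analysis of the greedy algorithm

We prove Theorem 3.2, using Theorem 3.3 and Lemma C.1. Let $m_0=\lceil C_1s^3\tau^{-2}\log^2(2s/\tau)\rceil$, with $C_1$ large. By Lemma C.1(b), with probability at least $1-p^{-2}$, the estimates $\hat\rho$ and $\hat D$ have error at most $\eta/2$ on all sets of at most $2m_0+2$ nodes. We work on this event.

**Claim 1.** *There are at most $m_0$ iterations.*

Suppose that the algorithm produces $\emptyset=S_0\subset\dots\subset S_m$ with $m=m_0+1$. Then $\rho(S_t,S_{t+1})\ge\eta/2$ for every $t<m$. Put
$$\Delta_t=U^X_{S_t}-U^Y_{S_t},\qquad Z_t=U^Y_{S_{t+1}}-U^Y_{S_t}.$$
The form $x^TU^Y_Sx$ is the maximum of $2x^Ty-y^T\Sigma^Yy$ over $y$ supported on $S$. Hence $Z_t\succeq0$ and $\sum_tZ_t\preceq KI$.

The matrix in the definition of $\rho(S_t,S_{t+1})$ equals
$$(\Delta_{t+1}-\Delta_t)+Z_t-A(S_t)Z_tA(S_t)^T.$$
Since $G(u,u)=I$ and $G$ is Lipschitz on compact sets, $\|A(S_t)_j-I\|\le C\|(\Delta_t)_{jj}\|_F$. Using $Z_t^2\preceq KZ_t$, we obtain
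$$\|Z_t-A(S_t)Z_tA(S_t)^T\|^2\le C\|(A(S_t)-I)Z_t\|_F^2\le C\sum_j\|(\Delta_t)_{jj}\|_F^2\operatorname{tr}\{(Z_t)_{jj}\}.$$
Summing over $t$ gives
$$m\eta^2\le C\sum_t\|\Delta_{t+1}-\Delta_t\|_F^2+C\sum_j\max_t\|(\Delta_t)_{jj}\|_F^2.\tag{A.1}$$

The matrix $\Delta=\Theta^X-\Theta^Y$ vanishes outside the rows and columns of $T$, so $\|\Delta\|_F^2\le Cs$. The identity $\Sigma^X\Delta\Sigma^Y=\Sigma^Y-\Sigma^X$, on which [2, 3, 6] rest, shows that $\Sigma^X(\Delta-\Delta_t)\Sigma^Y$ vanishes on $S_t\times S_t$. Thus $\Delta_t$ is the orthogonal projection of $\Delta$ onto matrices supported on $S_t\times S_t$, in the inner product $\operatorname{tr}(E^T\Sigma^XE'\Sigma^Y)$. The associated norm is within a factor $K$ of the Frobenius norm, and the subspaces are nested. Therefore, for any family of non-overlapping intervals $[t,t']$,
$$\sum\|\Delta_{t'}-\Delta_t\|_F^2\le Cs.$$

This bounds the first sum in (A.1). For the second we use the Rademacher–Menshov argument. Each $\Delta_t$ is a sum of increments over at most $1+\log_2m$ dyadic intervals. Apply Cauchy–Schwarz, and then apply the last display at each dyadic level. The second sum is then at most $Cs\log^2(2m)$. Hence $m\eta^2\le Cs\log^2(2m)$, which is false for $C_1$ large.

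**Claim 2.** *The final set $S$ satisfies $\|D(S)-D\|\le Cs\eta$.*

Put $\bar\Sigma=A(S)^{-T}\Sigma^YA(S)^{-1}$ and $\mathcal R=\bar\Sigma-\Sigma^X-\Sigma^XD(S)\bar\Sigma$. For every $S'\supseteq S$,
$$\mathcal R_{S'S'}=\Sigma^X_{S'S'}\{U^X_{S'}-A(S)U^Y_{S'}A(S)^T-D(S)\}_{S'S'}\,\bar\Sigma_{S'S'}.$$
So $\mathcal R_{SS}=0$, and $\|\mathcal R_{S'S'}\|$ is within constant factors of $\rho(S,S')$. At termination, $\rho(S,S\cup J)\le2\eta$ whenever $|J|\le2$. Thus $\|\mathcal R_{jS}\|\le C\eta$ and $\|\mathcal R_{jl}\|\le C\eta$ for all $j,l\notin S$. Taking $S'=S\cup T$, we get
$$U^X_{S'}=A(S)U^Y_{S'}A(S)^T+D(S)+E,\qquad\|E\|\le Cs\eta.\tag{A.2}$$

For $j\in S$, the diagonal block of (A.2) reads
$$(U^X_{S'})_{jj}-E_{jj}=(U^X_S)_{jj}+A(S)_j\,q\,A(S)_j^T,\qquad q=(U^Y_{S'}-U^Y_S)_{jj}.$$
Theorem 3.3(c) gives $A(S)_j=G((U^X_{S'})_{jj}-E_{jj},\,(U^Y_{S'})_{jj})$. The same formula holds for $j\in S'\setminus S$, where its two arguments coincide. Comparing with (2.3) yields $\|A(S)-A\|\le Cs\eta$. The claim now follows from (A.2) and (2.2).

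For $c$ small, $\|\hat D(S)-D\|<c_0\tau/2$. By Lemma C.1(a), thresholding returns $E_\phi$. ∎

## Appendix B. Proof of theoretical properties

### B.1 Upper bounds in Theorem 3.1

Let $\phi$ be nodewise. Suppose that $\|\hat D(S)-D\|\le\delta$ for all $S\supseteq T$ with $|S|\le2s$. The objective in (2.4) is then at most $2\delta$ at $S=T$, so
$$\|\hat D(\hat S)-D\|\le\|\hat D(\hat S)-\hat D(\hat S\cup T)\|+\delta\le3\delta.$$
By Lemma C.1(a), it suffices to achieve $\delta<c_0\tau/6$ and to take $\zeta=c_0\tau/2$.

**Type I.** Combine (2.3) with Lemma C.1(b) for $k=2s$.

**Type II.** For $S\supseteq T$, put $B^g=\Sigma^g_{S^cS}U^g_S=-\Theta_{S^cS^c}^{-1}\Theta^g_{S^cS}$ and
$$\Gamma^g=(B^g)^TB^Y=U^g_S\,(\Sigma^g\Sigma^Y)_{SS}\,U^Y_S-I.\tag{B.1}$$
Since $B^X=B^YA_{SS}^T$ and $Q=(B^Y)^T\Theta_{S^cS^c}B^Y$, we have
$$\Gamma^X_{jj}=A_j\Gamma^Y_{jj},\qquad 0\preceq Q_{jj}\preceq K\Gamma^Y_{jj}\preceq K^5I.$$

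Let $\mathcal K$ be the set of tuples $(u',u,\gamma',\gamma,q,A)$ such that

- $(q,A)$ is a lift of $(u',u)$;
- $u$, $u'$, $u+q$ and $u'+AqA^T$ have eigenvalues in $[1/K,K]$;
- $\gamma'=A\gamma$ and $0\preceq q\preceq K\gamma\preceq K^5I$.

This set is compact and does not depend on $p$. It contains the true tuple of every node $j\in S$.

Suppose that two tuples in $\mathcal K$ share their first four entries. Then $(A-\tilde A)\gamma=0$, and the range of $q+\tilde q$ lies in that of $\gamma$. So $A=\tilde A$, by the definition of type II. By compactness, for each $\delta_1>0$ there is $\delta_2>0$ such that tuples whose first four entries are within $3\delta_2$ have $\|A-\tilde A\|\le\delta_1$.

Given estimates of the first four entries, choose the tuple that fits them best in a fixed finite $\delta_2$-net of $\mathcal K$. Let $\hat A_j$ be its last entry, and put $\hat D(S)=\hat U^X_S-\hat A\hat U^Y_S\hat A^T$. If the estimates have error at most $\delta_2$, then $\|\hat A_j-A_j\|\le\delta_1$. As $s$ is fixed, (B.1) reduces the problem to estimating all entries of $\Sigma^g$ and $\Sigma^g\Sigma^Y$ to a small constant accuracy.

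Let $\hat\Sigma_1,\hat\Sigma_2$ be independent sample covariances for $\Sigma_1=\Sigma^g$ and $\Sigma_2=\Sigma^Y$, each based on $\lfloor n/2\rfloor\ge C\log p$ observations. For coordinate vectors $x,y$,
$$x^T(\hat\Sigma_1\hat\Sigma_2-\Sigma_1\Sigma_2)y=x^T(\hat\Sigma_1-\Sigma_1)\hat\Sigma_2y+(\Sigma_1x)^T(\hat\Sigma_2-\Sigma_2)y.$$
By (C.1), $|\hat\Sigma_2y|^2\le\|\hat\Sigma_2\|\,y^T\hat\Sigma_2y\le C(1+p/n)$ with high probability. Apply (C.1) on a two-dimensional subspace to each term above, conditioning on $\hat\Sigma_2$ in the first. By a union bound, with probability at least $1-p^{-2}$, all entries have error at most
$$C\big(\sqrt{\log p/n}+\sqrt{p\log p}/n\big).$$
A sufficiently large multiple of $\sqrt{p\log p}$ observations therefore suffices.

**Type III.** By (C.1), $n\ge C\tau^{-2}p$ gives $\|(\hat\Sigma^g)^{-1}-\Theta^g\|\le c\tau$ for both groups with probability at least $3/4$. Since $\phi$ is Lipschitz on compact sets, we may threshold the plug-in differences at $\tau/2$.

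### B.2 Lower bounds in Theorem 3.1

**Type I.** For $\tau\le c$, choose $w$ with $\|\phi(I,I,w)\|_F=\tau$ and $\|w\|_F\le C\tau$. Let $\Theta^Y=I$. Obtain $\Theta^X$ from $I$ by placing $w$ and $w^T$ at one of the $\binom p2$ pairs. The resulting laws of the data have pairwise Kullback–Leibler divergences at most $Cn\tau^2$. Fano's inequality gives the bound.

For the other two types we use Lemma C.3, with the notation introduced in Appendix C.

**Measures that are not nodewise.** Fix $a,b,a',b'\in\mathbb S_+$ and put
$$\mathcal L_1=L_{a'}^{-1}L_a,\qquad\mathcal L_2=L_{b'}^{-1}L_b.$$
Call $(w,w')$ *feasible* if $(a,b,w)$ and $(a',b',w')$ lie in $\mathcal D$, and *null* if in addition $\phi$ agrees on them. The feasible pairs form an open convex set.

Given a feasible pair and $x,y\in\mathbb R^{M\times M}$, take
$$F^Y_\pm=\begin{pmatrix}x\\ \pm y\end{pmatrix},\qquad F^X_\pm=\begin{pmatrix}\mathcal L_1x\\ \pm\mathcal L_2y\end{pmatrix},\qquad\lambda_\pm=\delta\pm t/2.$$
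For small $\delta>0$, we can choose $U^X,U^Y\in\mathcal D$ so that
$$P^Y(\lambda)=(a,\,b,\,w+txy^T),\qquad P^X(\lambda)=\big(a',\,b',\,w'+t(\mathcal L_1x)(\mathcal L_2y)^T\big).\tag{B.2}$$
For $|t|<2\delta$, these weights are positive and admissible. If some null pair is a limit of non-null pairs along a line (B.2), then Lemma C.3 gives both versions of the lower bound in part 3.

Suppose that this never happens, for any choice of $a,b,a',b'$. We show that $\phi$ must then be nodewise.

On each line (B.2), the null pairs form an open and closed subset of the feasible interval. Since $(0,0)$ is null,
$$\big(xy^T,\ (\mathcal L_1x)(\mathcal L_2y)^T\big)\ \text{is null whenever it is feasible.}\tag{B.3}$$
Take $b'=b$, so that $\mathcal L_2$ is the identity. Apply (B.3) to $(x,y)$ and to $(xy^T,I)$, with $x$ small. Injectivity of $\phi(a',b,\cdot)$ gives $\mathcal L_1(xy^T)=(\mathcal L_1x)y^T$. Hence $\mathcal L_1$ is left multiplication by a matrix.

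Let $H(a)$ be the matrix of $L_a^{-1}L_I$. It is invertible and $C^1$ in $a$, with $H(I)=I$. The map $L_{a'}^{-1}L_a$ is left multiplication by $H(a')H(a)^{-1}$. Now (B.3) says that
$$\Psi(r)=\phi\big(a,\,b,\,H(a)rH(b)^T\big)$$
has the same value for all $(a,b)$ for which it is defined. Thus $\Psi$ is a local diffeomorphism on an open set containing $0$. This proves the implication from right to left in (2.1).

Conversely, suppose that $\phi(a,b,w)=\phi(a',b',w')=z$. By star-shapedness, each of the two triples provides a continuous path that starts at $0$ and that $\Psi$ maps to $t\mapsto tz$. The paths end at $H(a)^{-1}wH(b)^{-T}$ and $H(a')^{-1}w'H(b')^{-T}$. Because $\Psi$ is locally injective, the set of times at which they agree is open and closed. So their endpoints agree, and $\phi$ is nodewise.

**Nodewise measures not of type I.** Differentiating $\phi(a',I,G(a',a)w)=\phi(a,I,w)$ at $w=0$ gives
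$$L_{a'}\{G(a',a)x\}=L_ax.\tag{B.4}$$
Let $(q,A)$ and $(\tilde q,\tilde A)$ be lifts of $(u',u)$ with $A\ne\tilde A$. For small $\delta>0$, take $U^Y=(u,I,\delta I)$, $U^X=(u',I,\delta A)$, and
$$F_1^Y=\begin{pmatrix}q^{1/2}\\0\end{pmatrix},\quad F_1^X=\begin{pmatrix}Aq^{1/2}\\0\end{pmatrix},\quad F_2^Y=\begin{pmatrix}\tilde q^{1/2}\\0\end{pmatrix},\quad F_2^X=\begin{pmatrix}\tilde A\tilde q^{1/2}\\0\end{pmatrix}.$$
By the lift equation and (B.4), both $\lambda=(1,0)$ and $\tilde\lambda=(0,1)$ are admissible. By (2.1), the first is null and the second is not. Lemma C.3 gives the lower bound in part 2.

**Nodewise measures of type III.** Now the two lifts can be chosen with $(A-\tilde A)(q+\tilde q)=0$. Then $A$ and $\tilde A$ agree on the ranges of $q^{1/2}$ and $\tilde q^{1/2}$. So the admissibility equations hold for both indices $i$, at both $\lambda$ and $\tilde\lambda$.

Add a small $\delta'>0$ to all weights, and subtract $\delta'\sum_iF^g_i(F^g_i)^T$ from $U^g$. The matrices $P^g$ are unchanged and the weights become positive. Lemma C.3 gives the lower bound in part 3. ∎

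### B.3 Proof of Theorem 3.3

The product rule gives
$$dG_{(a',a)}[q',q]=H(a')\{\Lambda_{a'}(x')-\Lambda_a(x)\}H(a)^{-1},\tag{B.5}$$
where $x=H(a)^{-1}qH(a)^{-T}$ and $x'=H(a')^{-1}q'H(a')^{-T}$. Write $A=G(a',a)$. If $q'=AqA^T$, then $x'=x$.

*(a) implies (b).* For $q\succeq0$ and small $t\ge0$, the pair $(tq,A)$ is a lift of $(a'-tAqA^T,\,a-tq)$. Hence $G(a'-tAqA^T,\,a-tq)=A$. Differentiating at $t=0$ shows that $\Lambda_{a'}=\Lambda_a$ on positive semidefinite matrices, and these span the symmetric matrices.

*(b) implies (c).* For $t\in[0,1]$, put $A_t=G(a'+tAqA^T,\,a+tq)$. By (B.5), $dG[A_tqA_t^T,q]=0$ at this point. Therefore $\dot A_t=dG[AqA^T-A_tqA_t^T,\,0]$, whose norm is at most a constant times $\|A_t-A\|$. Grönwall's inequality gives $A_1=A$.

*(c) implies (a).* If $(q,A)$ is a lift of $(u',u)$, apply (c) at $(u'+AqA^T,\,u+q)$ with increment $-q$. This gives $A=G(u',u)$.

Now let $\phi$ be basis-free and of type I. Uniqueness of $H$ gives $H(OaO^T)=OH(a)O^T$. Thus $H(a)$ commutes with the sign changes of an eigenbasis of $a$, so $H(a)$ is symmetric. Consequently $\Lambda=dH_I$ takes symmetric values, and $\Lambda(OxO^T)=O\Lambda(x)O^T$.

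By (b), $H(a)\Lambda(x)$ is a derivative of $H$, and hence is symmetric. So $H(a)$ commutes with $\Lambda(x)$. Differentiating at $a=I$ shows that all values of $\Lambda$ commute. In particular, $\Lambda(x)$ commutes with all its orthogonal conjugates, which forces it to be a multiple of $I$. By orthogonal invariance, $\Lambda(x)=\mu\operatorname{tr}(x)I$ for some $\mu$.

It follows that $dH_a[q]$ is always a scalar multiple of $H(a)$. So $H=hI$ with $h>0$, and (b) becomes $d(h^2)[q]=2\mu\operatorname{tr}q$. This gives (3.1), where positivity of $h^2$ on $\mathbb S_+$ forces $\theta\in[0,1]$. Conversely, (3.1) satisfies (b). ∎

### B.4 Proofs for Section 4

**Proof of Corollary 4.1.** The first four measures have the form $H(a)^{-1}wH(b)^{-T}$ with $H$ smooth, so they are regular and nodewise. Two lifts with $q=\tilde q=0$ always coincide. For $M=1$, every nodewise measure is therefore of type I or II. Formula (3.1) settles the precision block and the nodewise entries of the column $M=1$. It also excludes type I for the two residual measures when $M\ge2$.

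*Innovation correlation.* Here $A=G(a',a)$ is upper triangular with positive diagonal, and $a'=AaA^T$. Thus $R(a'+AqA^T)=A\,R(a+q)$, which is condition (c) of Theorem 3.3.

*Residual correlation, $M=2$.* Every lift of $(u',u)$ has $AuA^T=u'$ and $\det A>0$. For two lifts, $u^{-1/2}A^{-1}\tilde Au^{1/2}$ is therefore a rotation of the plane. If $(A-\tilde A)(q+\tilde q)=0$ with $q+\tilde q\neq0$, this rotation fixes a nonzero vector and is the identity. The type is II.

*Residual correlation, $M\ge3$.* It suffices to treat $M=3$ and append identity blocks. Let $u=\operatorname{diag}(1,6,1)$ and $v=(3,2,0)^T$. Then
$$N_0=u^{-1/2}(u+vv^T)^{1/2}=\begin{pmatrix}3&1&0\\ 1/\sqrt6&3/\sqrt6&0\\0&0&1\end{pmatrix}$$
has three distinct positive eigenvalues, namely $1$ and approximately $1.019$ and $3.206$.

Let $O\ne I$ be a small rotation about the axis $u^{-1/2}v$. Then $ON_0=Z^{-1}\Xi Z$, with $Z$ real and $\Xi$ positive diagonal. For $P=Z^TZ$, both $P$ and $PON_0$ are symmetric positive definite. Put
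$$u'=P^2,\qquad A=Pu^{-1/2},\qquad\tilde A=POu^{-1/2}.$$
Then $(0,A)$ is a lift of $(u',u)$. Since $u'+\tilde Avv^T\tilde A^T=(PON_0)^2$, so is $(vv^T,\tilde A)$. We have $\tilde Av=Av$ and $\tilde A\ne A$, so the type is III.

*Residual cross-covariance, $M\ge2$.* Take $u=I$, $u'=A=\operatorname{diag}(1/2,3/2,1,\dots,1)$ and $v=(1,1,0,\dots,0)^T$. Put
$$\tilde A=(A+Avv^TA)(I+vv^T)^{-1}.$$
Since $v^TAv=|v|^2$, we have $\tilde Av=Av$. So $(0,A)$ and $(vv^T,\tilde A)$ are both lifts. Since $Av\ne v$, we have $\tilde A\neq A$, and the type is III.

*Conditional cross-covariance.* This measure is the gradient in $w$ of $\frac12\log\det\begin{pmatrix}a&w\\w^T&b\end{pmatrix}$. That function has a negative definite Hessian on a bounded convex domain and tends to $-\infty$ at the boundary. Its gradient is thus a diffeomorphism onto $\mathbb R^{M\times M}$, and $\phi$ is regular.

We have $L_ax=-a^{-1}x$. If $\phi$ were nodewise, (B.4) would force $H(a)=a$. But for small $t\neq0$,
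$$\phi(2I,I,2tI)=-\frac{t}{1-2t^2}I\ \ne\ -\frac{t}{1-t^2}I=\phi(I,I,tI),$$
which contradicts (2.1). ∎

**Proof of Proposition 4.2.** Apply Lemma C.2(b) with
$$U^X=U^Y=(I/2,\,I/2,\,I/4),\qquad F^Y_\pm=\begin{pmatrix}I\\\pm I\end{pmatrix},\qquad F^X_\pm=\begin{pmatrix}I\\\mp I\end{pmatrix}.$$
Every extension has $\Theta^X_{1l}=\Theta^Y_{1l}$ and $\Theta^X_{2l}=-\Theta^Y_{2l}$ for $l\ge3$, and equal diagonal blocks. So $T\subseteq\{1,2\}$.

The weights $(1/4,1/4)$ give $P^X=P^Y$. The weights $(3/8,1/8)$ give $P^Y=(I,I,I/2)$ and $P^X=(I,I,0)$. The graph is empty in the first case and is $\{(1,2)\}$ in the second, while the total variation distance tends to zero. ∎

**Proof of Proposition 4.3.** Apply Lemma C.2(a), with $n$ fixed, $M=m=1$, and
$$U^Y=(1,\,1,\,1/2),\qquad U^X=(5/2,\,1,\,1),\qquad F^X=F^Y=(0,1)^T.$$
At $\lambda=0$, both conditional covariances of the pair $(1,2)$ equal $-2/3$. At $\tilde\lambda=1$, they equal $-2/7$ and $-1/4$.

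Form three curves $\sum_kk^{-\beta/2}\xi_{jk}e_k$, $j=1,2,3$, in an orthonormal basis $(e_k)$. Let $\xi_{11}$ and $\xi_{21}$ be variables 1 and 2. Let $\xi_{31},\dots,\xi_{3,p-2}$ be the remaining variables, and let all other scores be independent standard normal. The eigenvalue bounds follow from the min–max principle.

Curves 1 and 3 are conditionally independent in both populations. Curves 2 and 3 have the same conditional covariance in both. So only $(1,2)$ can be a differential edge, and it is one exactly under $\tilde\lambda$, with strength $1/28$. Let $p\to\infty$. ∎

## Appendix C. Lemmas in the proof of theoretical properties

We use one standard inequality [15, Theorem 4.6.1]. For the sample covariance of $n$ independent $N(0,\Sigma)$ vectors in $\mathbb R^d$, with probability at least $1-2e^{-x}$,
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\Big\{\sqrt{(d+x)/n}+(d+x)/n\Big\},\tag{C.1}$$
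where $C$ is an absolute constant.

**Lemma C.1.** *Let $\phi$ be nodewise and let Assumptions 3.1–3.3 hold.*

*(a) There is $c_0=c_0(\phi,K)>0$ such that $\|D_{jl}\|\ge c_0\tau$ for all $(j,l)\in E_\phi$.*

*(b) Suppose that $n\ge Ck\log p$. With probability at least $1-p^{-2}$, the estimates of $U^g_S$, $A(S)$, $D(S)$ and $\rho(S,S')$ have error at most $C\sqrt{k\log p/n}$ in operator norm, for all sets of at most $k$ nodes.*

*Proof.* (a) We may assume that $\|D_{jl}\|\le1/(2K)$. The triple $(\Theta^X_{jj},\Theta^X_{ll},\Theta^X_{jl}-D_{jl})$ then has eigenvalues in $[1/(2K),2K]$. By (2.1), $\phi$ takes the value $\phi^Y_{jl}$ there. As $\phi$ is Lipschitz on the compact convex set of such triples, $\tau\le C\|D_{jl}\|$.

(b) Apply (C.1) with $x=Ck\log p$, and take a union bound over the sets. Inversion and $G$ are Lipschitz on matrices with eigenvalues in $[1/(2K),2K]$, and $A(S)$ is block diagonal. ∎

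For the lower bounds, fix $U^X,U^Y\in\mathcal D$ and matrices $F^X_i,F^Y_i\in\mathbb R^{2M\times M}$ for $i\le m$. For weights $\lambda\in[0,\infty)^m$, put
$$P^g(\lambda)=U^g+\sum_i\lambda_iF^g_i(F^g_i)^T.$$
An *extension* of $\lambda$ is a pair $(\Theta^X,\Theta^Y)$ on $p$ nodes with the following properties. The implied constants do not depend on $p$ or $l$.

- The restriction of $\Theta^g$ to nodes $\{1,2\}$ is $P^g(\lambda)$.
- The restrictions to nodes $\{3,\dots,p\}$ coincide, and $\Theta^g_{ll}=I+O(\log p/p)$ for $l\ge3$.
- For $l\ge3$, $\Theta^g_{\{1,2\},l}=\sum_{i:\lambda_i>0}\xi_{il}F^g_i$, with scalars $\xi_{il}=O(\sqrt{\log p/p})$ that do not depend on $g$.

The next lemma says that the data do not reveal $\lambda$.

**Lemma C.2.** *Let $\lambda,\tilde\lambda\in[0,\infty)^m$, and assume one of the following:*

*(a) $n=o(\sqrt p)$;*

*(b) all entries of $\lambda$ and $\tilde\lambda$ are positive, and $n\le p^{1-\epsilon}$.*

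*Then for some $K$ there are priors on extensions of $\lambda$ and of $\tilde\lambda$, with eigenvalues in $[1/K,K]$, such that the total variation distance between the two laws of the data tends to $0$ as $p\to\infty$. In case (b), $K$ can be chosen independently of $\epsilon$ if $\tilde\lambda$ lies in a small enough neighborhood of $\lambda$, depending on $\epsilon$.*

*Proof.* **Step 1: splitting the weights.** We choose distinct $t_1,\dots,t_k\in[0,1)$, and let
$$\pi_r=\prod_{r'\ne r}\frac{1-t_{r'}}{t_r-t_{r'}}$$
be the Lagrange weights for extrapolation to $1$. Thus
$$\sum_r\pi_rt_r^j=1\qquad\text{for }0\le j<k.\tag{C.2}$$
We also choose $\mu_{ir}\ge0$ with $\sum_r\mu_{ir}=\lambda_i$, such that
$$\tilde\mu_{ir}=\mu_{ir}+(\tilde\lambda_i-\lambda_i)\pi_r\ge0.$$
Then $\sum_r\tilde\mu_{ir}=\tilde\lambda_i$. The choices are as follows.

- In case (a), take $k=1$ and $t_1=0$.
- In case (b), take $k>2/\epsilon$. Let $\mu_{ir}$ be small and positive for $r\ge2$, and let $t_1$ be close to $1$. This works because $\pi\to(1,0,\dots,0)$ as $t_1\to1$.
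- For the last assertion, take $k>2/\epsilon$, all $t_r\le1/2$, and $\mu_{ir}=\lambda_i/k$.

**Step 2: the priors.** We describe the prior for $\lambda$. The other uses $\tilde\lambda$ and $\tilde\mu$. Put $N=p-2$, $\alpha_r=t_r/(1-t_r)$ and $\sigma_{ir}=\{\mu_{ir}(1+\alpha_r)\}^{1/2}$.

Write an observation as $(z,W)$, where $z\in\mathbb R^{2M}$ holds nodes 1 and 2, and the columns of $W\in\mathbb R^{M\times N}$ hold the other nodes. For vectors $v_{ir}\in\mathbb R^N$, let $\Theta^g(v)$ be the matrix of the quadratic form
$$z^TP^g(\lambda)z+\|W\|_F^2+\sum_{i,r}\big\{\alpha_r|Wv_{ir}|^2+2\sigma_{ir}\,z^TF^g_iWv_{ir}\big\}.\tag{C.3}$$

If the $v_{ir}$ are orthonormal, the $W$-block has eigenvalues in $[1,1+\max_r\alpha_r]$, and its Schur complement is $U^g$. So the eigenvalues of $\Theta^g(v)$ lie in $[2/K,K/2]$, for a $K$ determined by the $U^g$, the $F^g_i$, and upper bounds on the weights and on $\max_r\alpha_r$. Let $\mathcal V$ be the set of $v$ whose Gram matrix is within a small constant of the identity. We choose this constant so that, for both constructions, the eigenvalues lie in $[1/K,K]$ on $\mathcal V$.

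Give $v$ the density proportional to
$$1_{\mathcal V}(v)\ \{\det\Theta^X(v)\det\Theta^Y(v)\}^{-n/2}\exp\Big(-\frac N2\sum_{i,r}|v_{ir}|^2\Big).$$
This prior is invariant under simultaneous rotation of the $v_{ir}$. Hence all their coordinates are $O(\sqrt{\log p/p})$ with probability tending to $1$. On that event, $(\Theta^X(v),\Theta^Y(v))$ is an extension of $\lambda$. Conditioning on it changes the law of the data by $o(1)$, so it suffices to compare the unconditioned mixtures.

**Step 3: the mixture density.** Stack the $2n$ observed matrices $W$ into $\mathbf W\in\mathbb R^{2nM\times N}$. Stack the corresponding vectors $(F^g_i)^Tz$ into $y_i\in\mathbb R^{2nM}$, where $g$ is the group of each observation. Put
$$\mathbf R=\mathbf W\mathbf W^T/N,\qquad\Omega_r=NI+\alpha_r\mathbf W^T\mathbf W.$$
The determinants in the prior cancel those in the likelihood, and the remaining integral over $v$ is Gaussian. Up to a constant, the mixture density is
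$$e^{-\|\mathbf W\|_F^2/2}\prod_{r}(\det\Omega_r)^{-m/2}\cdot e^{\ell/2}\,\kappa,$$
where
$$\ell=-\sum_{\text{observations}}z^TP^g(\lambda)z+\sum_{i,r}\sigma_{ir}^2\,y_i^T\mathbf R(I+\alpha_r\mathbf R)^{-1}y_i.$$
Here $\kappa$ is the probability, given the data, that independent vectors
$$v_{ir}\sim N\big(-\sigma_{ir}\Omega_r^{-1}\mathbf W^Ty_i,\ \Omega_r^{-1}\big)$$
fall in $\mathcal V$. Only $\ell$, $\kappa$ and the constant differ between the two mixtures. Moreover,
$$\tilde\ell-\ell=\sum_i(\tilde\lambda_i-\lambda_i)\,y_i^T\psi(\mathbf R)y_i,\qquad\psi(x)=\sum_r\frac{\pi_r\,x}{1+t_r(x-1)}-1.$$
Expanding the geometric series and using (C.2) gives $\psi(x)=O(|x-1|^k)$ near $x=1$. In case (a), $\psi(x)=x-1$.

**Step 4: the likelihood ratio.** The following estimates are uniform over $v\in\mathcal V$, so they hold under both mixtures. By (C.3), the part of $W$ orthogonal to the $v_{ir}$ is standard Gaussian and independent of everything else. Thus
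$$N\mathbf R=\mathbf W_0\mathbf W_0^T+\mathbf W_1\mathbf W_1^T,$$
where $\|\mathbf W_0\|_F^2=O_P(n)$, and $\mathbf W_1$ is a standard Gaussian $2nM\times(N-mk)$ matrix independent of the $y_i$. Also $|y_i|^2=O_P(n)$. By (C.1), $\|\mathbf R-I\|=O_P(\sqrt{n/N})$.

In case (b), it follows that
$$\tilde\ell-\ell=O_P\big(n(n/N)^{k/2}\big)=o_P(1).$$
In case (a), $|\mathbf W_1^Ty_i|^2$ is conditionally distributed as $|y_i|^2\chi^2_{N-mk}$. So
$$\tilde\ell-\ell=O_P\big(n/\sqrt N+n^2/N\big)=o_P(1).$$

Finally, the Gaussian vectors defining $\kappa$ and $\tilde\kappa$ have means of norm $O_P(\sqrt{n/N})$. Their covariances are at most $I/N$, and equal $I/N$ on a subspace of codimension at most $2nM=o(N)$. Their Gram matrix therefore tends to the identity, and $\kappa,\tilde\kappa\to1$ in probability.

Thus the likelihood ratio equals $c_p\{1+o(1)\}$, for a constant $c_p$, on an event whose probability tends to $1$ under both mixtures. Integrating over that event gives $c_p\to1$. Hence the total variation distance tends to $0$. ∎

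For a regular measure, let $L_a=\partial_w\phi(a,I,0)$, an invertible linear map on $\mathbb R^{M\times M}$. Let $a^g_1,a^g_2$ be the diagonal blocks of $P^g(\lambda)$, and let $F^g_{i1},F^g_{i2}$ be the two blocks of $F^g_i$. Call $\lambda$ *admissible* if
$$L_{a^X_j}F^X_{ij}=L_{a^Y_j}F^Y_{ij}\qquad\text{for }j=1,2\text{ and all }i\text{ with }\lambda_i>0.$$
Call $\lambda$ *null* if $\phi(P^X(\lambda))=\phi(P^Y(\lambda))$.

**Lemma C.3.** *Let $\lambda$ and $\tilde\lambda$ be admissible, with $\lambda$ null and $\tilde\lambda$ not null. Put*
$$\tau=\min\big\{1,\ \|\phi(P^X(\tilde\lambda))-\phi(P^Y(\tilde\lambda))\|_F\big\}.$$
*Then $\liminf_p n^*(p;2,\tau,2K)/\sqrt p>0$, with $K$ as in Lemma C.2(a). If all weights are positive, then $n^*(p;2,\tau,2K)\ge p^{1-\epsilon}$ for all large $p$, with $K$ as in Lemma C.2(b).*

*Proof.* Since $\phi$ is $C^2$ and vanishes at $w=0$,
$$\phi(a,b,w)=L_aw+O\big(\|b-I\|\,\|w\|+\|w\|^2\big).$$
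So every extension of an admissible weight has $\phi^X_{jl}-\phi^Y_{jl}=O(\log p/p)$ for $j\le2<l$.

The map $(b,w)\mapsto(b,\phi(a^X_j,b,w))$ has a Lipschitz inverse near $(I,0)$. We can therefore move each block $\Theta^X_{jl}$ with $j\le2<l$, and its transpose, by $O(\log p/p)$ so that $\phi^X_{jl}=\phi^Y_{jl}$ exactly. This changes $\Theta^X$ by $O(\log p/\sqrt p)$ in Frobenius norm. The eigenvalues stay in $[1/(2K),2K]$, and the law of the data moves by $O(n\log^2p/p)=o(1)$ in Kullback–Leibler divergence.

After this correction, $T\subseteq\{1,2\}$ under both priors. Under the first, $E_\phi$ is empty. Under the second, $E_\phi=\{(1,2)\}$, with strength at least $\tau$. By Lemma C.2, no estimator is correct with probability $3/4$ under both when $p$ is large. In case (a) this holds along every sequence $n=o(\sqrt p)$, which gives the first assertion. Case (b) gives the second. ∎
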